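\documentclass[envcountsect,envcountsame]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}

\newcommand{\agents}{\mathcal{A}}
\newcommand{\roles}{\mathcal{R}}
\newcommand{\act}{\mathbb{A}}
\newcommand{\Zs}{\mathbb{Z}_s}
\newcommand{\chain}{\mathcal{C}}
\newcommand{\parti}{\mathcal{P}}
\newcommand{\acro}[1]{\textsc{#1}}
\newcommand{\catld}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\nxt}{{\bigcirc}}
\newcommand{\pre}{\mathit{pre}}
\newcommand{\true}{\mathit{true}}
\newcommand{\suc}{\mathit{succ}}

\title{How big a deal? Fewest roles and worst-case size bounds for ATL
  models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
  Dyrkolbotn, Ka\'zmierczak, Parmann and Pedersen proved that agents
  whom the transition function treats symmetrically can be merged into
  a role without changing the truth of any \acro{atl} formula. For
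  finite structures we weaken this hypothesis to one that is necessary
  and sufficient: agents can share a role at a state exactly when no
  next-time formula tells their powers apart there. This yields a
  coarsest role assignment, computable in polynomial time from an
  explicit model. At a state with $s\geq 16$ inequivalent successors,
  $\binom{s}{\lfloor s/2\rfloor}$ actions per role suffice, however
  many agents and actions the original model has; for $s<16$ we use $s$
  more. For $s\geq16$ and a fixed number of equally large, sufficiently
  large roles, the resulting number of transitions at the state is
  exactly optimal in the worst case.
\end{abstract}

\section{Introduction}

Alternating-time Temporal Logic (\acro{atl}) \cite{AHK} and its
next-time fragment, Coalition Logic \cite{Pauly}, describe what groups
of agents are able to bring about. \acro{atl} can be model checked in
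time linear in the number of transitions of a \emph{concurrent game
  structure} (\acro{cgs}), but this number is typically exponential in
the number of agents \cite{JD}.

Dyrkolbotn, Ka\'zmierczak, Parmann and Pedersen \cite{DKPP,PDKP}
addressed the problem with \emph{concurrent game structures with roles}
(\acro{rcgs}), where a transition depends only on how many agents of
each role vote for each action. Their main theorem says that an
\acro{rcgs} $S$ satisfies the same formulas as the \acro{cgs} $f(S)$
obtained by spelling out who does what. As a tool for compressing a
given \acro{cgs}, the theorem has two limitations. It lets two agents
share a role only if swapping their actions never changes the
successor. It also keeps the original actions, whose number appears in
the exponent of the size bound. How to find small structures with roles
efficiently is left open in \cite{DKPP}. The closest later work is that
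of Pedersen and Dyrkolbotn \cite{PD}, who use structures with a single
role to characterize the fragment of \acro{atl} in which all agents are
homogeneous.

We strengthen the equivalence theorem in both respects. At each state
of a finite structure, the agents fall into \emph{types} according to
the power they add to coalitions. We prove that a role assignment can
be realized by an equivalent \acro{rcgs} if and only if each role lies
inside a type. The number of actions can then be bounded in terms of
the number $s$ of inequivalent successors alone, namely by
\[
  \beta_s=\begin{cases} B_s & \text{if } s\geq 16,\\
                        B_s+s & \text{if } s<16,\end{cases}
  \qquad\text{where } B_s=\binom{s}{\lfloor s/2\rfloor}.
\]
A state with $k$ types of $N$ agents each thus needs at most
$\binom{N+\beta_s-1}{\beta_s-1}^k$ transitions. For $s\geq16$ and $N$
large in terms of $k$ and $s$, we exhibit a state for which no
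equivalent state of any \acro{rcgs} has even one transition fewer.
Finally, we show that the types of an explicitly given model can be
computed in polynomial time.

Section \ref{sec:ratl} recalls the semantics and introduces types, and
Section \ref{sec:equiv} contains the equivalence theorem. Size bounds
and algorithms follow in Section \ref{sec:mc}. Related work is
discussed in Section \ref{sec:concl}.

\section{Roles and types in ATL}
\label{sec:ratl}

Formulas are built from letters $p\in\Pi$ and coalitions
$A\subseteq\agents=[n]=\{1,\dots,n\}$:
\[
  \phi ::= p \mid \neg\phi \mid \phi\wedge\phi \mid \catld{A}\nxt\phi
  \mid \catld{A}\Box\phi \mid \catld{A}\phi\,\mathcal U\phi .
\]
Throughout, structures are finite, and $\agents$ and $\Pi$ are
non-empty.

\subsection{Structures with Roles}

\begin{definition}[\cite{DKPP}]
  An \acro{rcgs} $S=\langle\agents,R,\roles,Q,\Pi,\pi,\act,\delta\rangle$
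  has a set of states $Q$, a labelling $\pi:Q\to\wp(\Pi)$, a set of
  roles $R$, and the following data at every state $q$.
  \begin{itemize}
  \item The \emph{role assignment} $\roles$ splits $\agents$ into
    disjoint, possibly empty, sets $\roles(q,r)$ for $r\in R$. Role $r$
    has $\act(q,r)\geq1$ actions.
  \item An \emph{$A$-profile} $F$ gives a number of votes
    $F(r,j)\in\{0,1,2,\dots\}$ to each role $r$ and action
    $j\in[\act(q,r)]$, with $\sum_jF(r,j)=|A\cap\roles(q,r)|$. The
    $\agents$-profiles are called \emph{complete}, and they form the
    set $P(q)$.
  \item Each $G\in P(q)$ leads to a \emph{successor} $\delta(q,G)\in Q$.
  \end{itemize}
\end{definition}

We regard a \acro{cgs} as an \acro{rcgs} in which every agent is alone
in its role, so that profiles are just tuples of actions. The
\emph{size} of $S$ is its number of transitions, $\sum_q|P(q)|$. If
role $r$ has $n_r$ agents and $b_r$ actions at $q$, then
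\begin{equation}\label{eq:size}
  |P(q)|=\prod_{r\in R}\binom{n_r+b_r-1}{b_r-1}.
\end{equation}

A profile $G$ \emph{extends} $F$ if $G\geq F$ in every coordinate. Let
$\suc(q,F)=\{\delta(q,G)\mid G\in P(q),\ G\geq F\}$. Coalition $A$
\emph{can enforce} $Z\subseteq Q$ at $q$ if $\suc(q,F)\subseteq Z$ for
some $A$-profile $F$, and $\pre_A(Z)$ is the set of states where it
can. The set $\true(S,\phi)$ of states satisfying $\phi$ is defined as
usual for letters and Boolean connectives. For the other operators we
use the standard fixed point form of the semantics \cite{AHK,DKPP},
where $\nu$ and $\mu$ denote greatest and least fixed points:
\begin{equation}\label{eq:fixed}
\begin{aligned}
  \true(S,\catld{A}\nxt\phi)&=\pre_A(\true(S,\phi)),\\
  \true(S,\catld{A}\Box\phi)&=\nu Z.\ \true(S,\phi)\cap\pre_A(Z),\\
  \true(S,\catld{A}\phi\,\mathcal U\psi)&=
     \mu Z.\ \true(S,\psi)\cup(\true(S,\phi)\cap\pre_A(Z)).
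\end{aligned}
\end{equation}
Two states, possibly of different structures with the same agents and
letters, are \emph{equivalent} if they satisfy the same formulas.

The next example shows how much can be lost by insisting on a symmetric
transition function.

\begin{example}\label{ex:tracks}
  Three railway tracks run through $n$ consecutive junctions. At state
  $q_0$, agent $a$ chooses one of the six permutations of the tracks
  for junction $a$. The system then moves to one of six absorbing
  states, each with its own letter, which records the product of the
  chosen permutations.

  Let two agents choose permutations that do not commute, and let the
  others choose the identity. Swapping the two choices changes the
  product. So if this \acro{cgs} equals $f(S)$, no two agents share a
  role at $q_0$ in $S$, and $|P(q_0)|=6^n$.

  On the other hand, one agent can produce any product once the other
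  choices are fixed. Hence $\agents$ can enforce each outcome, and no
  other coalition can exclude any. The same powers arise if the agents
  choose residues that are added modulo $6$. This gives an equivalent
  model with one role and $\binom{n+5}{5}$ profiles at $q_0$.
\end{example}

\subsection{Types of Agents}

Fix a structure $S$, and call $Z\subseteq Q$ \emph{closed} if it is a
union of equivalence classes of states. The closed sets are exactly the
sets $\true(S,\phi)$, since each class is defined by a conjunction of
formulas separating it from the finitely many other classes. In
particular, $\pre_A(Z)$ is closed whenever $Z$ is.

Let $W_q$ be the set of classes that contain a successor of $q$. We
call $s_q=|W_q|$ the \emph{branching} of $q$; it is at most the number
of successors. Put
\[
  E_q(A)=\{X\subseteq W_q\mid A \text{ can enforce }
  \textstyle\bigcup X \text{ at } q\}.
\]
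For closed $Z$ we then have
\begin{equation}\label{eq:pre}
  q\in\pre_A(Z)\quad\text{iff}\quad
  \{w\in W_q\mid w\subseteq Z\}\in E_q(A).
\end{equation}

\begin{definition}
  Agents $a$ and $b$ are \emph{interchangeable} at $q$ if, for all
  $C\subseteq\agents\setminus\{a,b\}$ and all formulas $\phi$,
  \[
    S,q\models\catld{C\cup\{a\}}\nxt\phi\leftrightarrow
              \catld{C\cup\{b\}}\nxt\phi .
  \]
\end{definition}

\begin{lemma}\label{lemma:types}
  The following hold at every state $q$.
  \begin{enumerate}
  \item $E_q(A)$ contains $W_q$, omits $\emptyset$, and is closed under
    supersets in $W_q$. Every non-empty subset of $W_q$ is in
    $E_q(\agents)$.
  \item If $A\cap A'=\emptyset$, $X\in E_q(A)$ and $X'\in E_q(A')$,
    then $X\cap X'\in E_q(A\cup A')$. In particular, $E_q(A)$ grows
    with $A$.
  \item Interchangeability is an equivalence relation, whose classes we
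    call the \emph{types} at $q$. The family $E_q(A)$ depends only on
    how many agents of each type $A$ contains.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Every profile has a complete extension, and a complete profile has no
  complete extension but itself. This gives 1. For 2, the sum of an
  $A$-profile and an $A'$-profile is an $(A\cup A')$-profile extending
  both. Taking $X'=W_q$ gives the second assertion.

  For 3, by (\ref{eq:pre}) two distinct agents $a,b$ are
  interchangeable iff the transposition $(a\,b)$ belongs to the group
  of permutations $\tau$ with $E_q(\tau A)=E_q(A)$ for all $A$.
  Transitivity follows from $(a\,c)=(a\,b)(b\,c)(a\,b)$. The
  transpositions inside types generate all permutations that preserve
  each type, and such a permutation takes $A$ to any other coalition
  with the same counts. \qed
\end{proof}

\section{Equivalence with the fewest roles}
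\label{sec:equiv}

Let $\rho$ be a new role assignment on the states of $S$. It
\emph{respects types} if each set $\rho(q,r)$ is contained in a type at
$q$. Given such a $\rho$, we build an \acro{rcgs} $g(S,\rho)$ with new
actions and a new transition function. We then show that coalitions
have the same one-step powers in both structures, and derive the
theorem from this.

An action will be a \emph{chain} of sets of outcomes, that is, a family
linearly ordered by inclusion. The agents voting for a chain are
granted the smallest set in it that they could enforce in $S$. Each
action also carries a label, and the sum of the labels selects an
outcome among those compatible with all grants. To keep the number of
actions down, the same actions must serve both purposes.

\begin{definition}
  A \emph{ballot} on $\Zs=\{0,\dots,s-1\}$ is a finite set of actions,
  where action $j$ has a chain $\chain_j$ of non-empty subsets of $\Zs$
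  and a label $\lambda_j\in\Zs$. Action $j$ is \emph{safe for} $w$ if
  $w$ lies in every member of $\chain_j$. We require:
  \begin{description}
  \item[(B1)] every non-empty subset of $\Zs$ belongs to some $\chain_j$;
  \item[(B2)] for all $w,t\in\Zs$, some action with label $t$ is safe
    for $w$.
  \end{description}
\end{definition}

Condition (B1) alone forces at least $B_s$ actions. For $s\geq16$,
condition (B2) costs nothing extra.

\begin{lemma}\label{lemma:ballot}
  For every $s\geq1$ there is a ballot on $\Zs$ with at most $\beta_s$
  actions.
\end{lemma}

\begin{proof}
  For $s=1$ one action suffices. Let $s\geq2$ and
  $m=\lfloor s/2\rfloor$. An \emph{$i$-set} is a subset of $\Zs$ of
  size $i$. Two $m$-sets are \emph{close} if they have at least $m-1$
  elements in common.

  Let $\mathcal Z$ be a family of $m$-sets, no two of them close. We
  first partition the non-empty subsets of $\Zs$ into $B_s$ chains so
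  that every member of $\mathcal Z$ is the least set of its chain. By
  Hall's theorem \cite{Hall}, a bipartite graph has a matching covering
  its left side if, for some $d\geq1$, all left degrees are at least
  $d$ and all right degrees are at most $d$. We apply this to inclusion
  between adjacent levels.
  \begin{itemize}
  \item For $i>m$, match the $i$-sets into the $(i-1)$-sets. The
    degrees are $i\geq s-i+1$.
  \item For $1\leq i\leq m-2$, match the $i$-sets into the
    $(i+1)$-sets. The degrees are $s-i\geq i+1$.
  \item If $m\geq2$, match the $(m-1)$-sets into the $m$-sets outside
    $\mathcal Z$. An $(m-1)$-set lies in at most one member of
    $\mathcal Z$, so left degrees are at least $s-m\geq m$, and right
    degrees are $m$.
  \end{itemize}
  These matchings link the non-empty sets into chains, each containing
  exactly one $m$-set, and nothing is linked below a member of
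  $\mathcal Z$.

  For $s<16$, take $\mathcal Z=\emptyset$ and label these chains $0$.
  Then add $s$ actions with chain $\{\Zs\}$, one for each label.

  For $s\geq16$ it is enough to find $s$ triples of $m$-sets such that
  each triple covers $\Zs$ and no two of the $3s$ sets are close.
  Indeed, take these sets as $\mathcal Z$, give label $t$ to the three
  chains of triple number $t$, and give label $0$ to all other chains.
  Every $w$ then lies in the least set of a chain with label $t$, which
  is (B2).

  One covering triple consists of two disjoint $m$-sets and a third
  that contains the element they miss, if there is one, and meets each
  of them in at most $\lceil m/2\rceil\leq m-2$ elements. Suppose that
  fewer than $s$ triples have been chosen, and apply a uniformly random
  permutation of $\Zs$ to this one. An $m$-set is close to
  $1+m(s-m)\leq1+s^2/4$ sets, itself included. So the probability that
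  one of the three new sets is close to a chosen set is at most
  \[
    \frac{9(s-1)(1+s^2/4)}{B_s}.
  \]
  At $s=16$ this is $8775/12870<1$. When $s\geq16$ increases by one,
  the numerator grows by a factor of at most
  $\frac{16}{15}(\frac{17}{16})^2<1.3$ and the denominator by a factor
  of at least $17/9$. The probability is therefore below $1$, and
  another triple can be chosen. \qed
\end{proof}

The structure $g(S,\rho)$ has the agents, states and labelling of $S$,
and role assignment $\rho$. Fix a state $q$, write $s=s_q$, and
identify $W_q$ with $\Zs$. Every role at $q$ receives the actions of
the ballot from Lemma \ref{lemma:ballot}. In what follows, $E_q$ always
refers to the original structure $S$.

Let $F$ be a profile at $q$ in the new structure. For each action $j$,
take a coalition $A_j$ with $F(r,j)$ members in $\rho(q,r)$ for every
$r$. Since $\rho$ respects types, Lemma \ref{lemma:types} shows that
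$E_q(A_j)$ does not depend on this choice. Let $K_j(F)$ be the least
member of $\chain_j\cap E_q(A_j)$, or $\Zs$ if there is none, and put
\[
  K(F)=\bigcap_jK_j(F).
\]

\begin{lemma}\label{lemma:K}
  Let $F$ be an $A$-profile at $q$ in the new structure.
  \begin{enumerate}
  \item $K(F)\in E_q(A)$, and hence $K(F)\neq\emptyset$.
  \item If a profile $G$ extends $F$, then $K(G)\subseteq K(F)$.
  \item If all votes of $F$ go to action $j$ and $X\in\chain_j$, then
    $X\in E_q(A)$ iff $K(F)\subseteq X$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  For 1, choose the $A_j$ so that they partition $A$. Each $K_j(F)$ is
  in $E_q(A_j)$, so Lemma \ref{lemma:types}(2) applies. For 2, choose
  the coalitions for $G$ to contain those for $F$, and use monotonicity
  of $E_q$. For 3, take $A_j=A$. If $X\in E_q(A)$, then
  $K(F)\subseteq K_j(F)\subseteq X$. The converse follows from 1 and
  closure under supersets. \qed
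\end{proof}

For a complete profile $G$, define
\[
  \sigma(G)=\sum_{r,j}\lambda_j\,G(r,j)\bmod s,\qquad
  o(G)=\begin{cases}\sigma(G)&\text{if }\sigma(G)\in K(G),\\
                    \min K(G)&\text{otherwise.}\end{cases}
\]
Fix one representative state in each equivalence class of $S$. In
$g(S,\rho)$, the profile $G$ leads from $q$ to the representative of
the class $o(G)$. This completes the construction.

\begin{lemma}\label{lemma:force}
  Let $X\subseteq W_q$. Coalition $A$ can enforce $\bigcup X$ at $q$ in
  $g(S,\rho)$ iff $X\in E_q(A)$.
\end{lemma}

\begin{proof}
  Suppose that $X\in E_q(A)$. By (B1) there is a $j$ with
  $X\in\chain_j$. Let $F$ be the profile in which all of $A$ votes for
  $j$. By Lemma \ref{lemma:K}, every complete $G\geq F$ has
  $o(G)\in K(G)\subseteq K(F)\subseteq X$.

  Conversely, let $F$ be an $A$-profile with $o(G)\in X$ for all
  complete $G\geq F$. If $A=\agents$, then $X$ is non-empty and so lies
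  in $E_q(A)$. Suppose that $A\neq\agents$. For $w\in\Zs$ we define a
  complete extension $F^w$ of $F$. All agents outside $A$ vote for
  actions that are safe for $w$, and the last of them picks the label
  that makes $\sigma(F^w)=w$. This is possible by (B2).

  If $j$ is safe for $w$, then $w$ lies in both $K_j(F)$ and
  $K_j(F^w)$. Any other $j$ receives no new votes, so
  $K_j(F^w)=K_j(F)$. Hence $w\in K(F^w)$ iff $w\in K(F)$, and therefore
  \begin{equation}\label{eq:probe}
    o(F^w)=w\quad\text{iff}\quad w\in K(F).
  \end{equation}
  Note that (\ref{eq:probe}) holds for every profile $F$ of a coalition
  other than $\agents$. For the present $F$ it gives $K(F)\subseteq X$,
  so $X\in E_q(A)$ by Lemma \ref{lemma:K}(1). \qed
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
  Let $S$ be a finite \acro{cgs} or \acro{rcgs}, and let $\rho$ be a
  role assignment on its state set $Q$. The following are equivalent.
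  \begin{enumerate}
  \item $\rho$ respects types.
  \item In some \acro{rcgs} with states $Q$ and role assignment $\rho$,
    every state satisfies the same \acro{atl} formulas as in $S$.
  \item Some \acro{rcgs} as in 2 has at most $\beta_{s_q}$ actions per
    role at every state $q$.
  \end{enumerate}
  Moreover, if a state $q'$ of any \acro{rcgs} is equivalent to
  $q\in Q$, then each role at $q'$ is contained in a type at $q$.
\end{theorem}

\begin{proof}
  We start with the last assertion. If $a$ and $b$ share a role at $q'$
  and $C$ contains neither, then $C\cup\{a\}$ and $C\cup\{b\}$ have the
  same profiles at $q'$. So $a$ and $b$ are interchangeable at $q'$.
  This is expressed by formulas, and hence it also holds at $q$. In
  particular 2 implies 1, and clearly 3 implies 2.

  Assume 1, and let $S'=g(S,\rho)$. By (\ref{eq:pre}) and Lemma
  \ref{lemma:force}, the operators $\pre_A$ of $S$ and $S'$ agree on
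  all sets that are closed in $S$, and they map such sets to closed
  sets. We show $\true(S,\phi)=\true(S',\phi)$ by induction on $\phi$.
  Letters and Boolean connectives are immediate. The case
  $\catld{A}\nxt\psi$ holds because $\true(S,\psi)$ is closed. The
  fixed points in (\ref{eq:fixed}) are reached by finitely many
  iterations from $Q$ and from $\emptyset$, respectively. By an inner
  induction, each iterate is closed in $S$ and is the same in both
  structures, so the fixed points agree. Lemma \ref{lemma:ballot}
  bounds the number of actions, which gives 3. \qed
\end{proof}

We write $g(S)$ for $g(S,\rho)$ when the non-empty roles of $\rho$ are
the types themselves. By Theorem \ref{thm:main}, $g(S)$ has the least
possible number of non-empty roles at every state simultaneously. In
Example \ref{ex:tracks} this number is $1$, whereas the translation of
\cite{DKPP} requires $n$.

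\section{The size of models and model checking}
\label{sec:mc}

If $q$ has branching $s$ and types of sizes $n_1,\dots,n_k$, then by
(\ref{eq:size}) the number of complete profiles at $q$ in $g(S)$ is at
most
\begin{equation}\label{eq:upper}
  \prod_{i=1}^k\binom{n_i+\beta_s-1}{\beta_s-1}
  \;\leq\;(n+1)^{k(\beta_s-1)}.
\end{equation}
For bounded $k$ and $s$ this is polynomial in the number of agents,
with no assumption on the actions of $S$.

One might hope to do better by letting many agents encode a choice with
few actions, or by splitting a type into several roles with fewer
actions each. In the worst case neither helps.

\begin{theorem}\label{thm:lower}
  Let $k\geq1$ and $s\geq2$, and let $N$ be sufficiently large in terms
  of $k$ and $s$. There is a \acro{cgs} with a state $q_0$ of branching
  $s$, having $k$ types of $N$ agents each, such that every \acro{rcgs}
  state $q$ equivalent to $q_0$ satisfies
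  \[
    |P(q)|\geq\binom{N+B_s-1}{B_s-1}^{k}.
  \]
  If $q$ has only $k$ non-empty roles, each of them has at least $B_s$
  actions. For $s\geq16$, our construction meets both bounds with
  equality.
\end{theorem}

\begin{proof}
  Write $B=B_s$, $m=\lfloor s/2\rfloor$ and
  $\gamma(x)=\binom{x+B-1}{B-1}$.

  \smallskip\noindent\emph{The structure.} The agents form groups
  $T_1,\dots,T_k$ of size $N$, and the members of $T_i$ have weight
  $i$. Let $\Omega$ be the total weight. A coalition is \emph{winning}
  if its weight exceeds $\Omega/2$. Besides $q_0$ there is an absorbing
  state for each $w\in\Zs$, labelled only by its own letter $p_w$. At
  $q_0$ each agent names an $m$-set and a residue. Let $w$ be the sum
  of the residues modulo $s$. If all members of some winning coalition
  name the same set $X$, which is then unique, and $w\notin X$, the
  successor is $\min X$. Otherwise it is $w$. Put
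  $\phi_X=\bigvee_{w\in X}p_w$. We need two facts about $q_0$.
  \begin{description}
  \item[(a)] For an $m$-set $X$, the formula $\catld{A}\nxt\phi_X$
    holds iff $A$ is winning. A winning coalition simply names $X$.
    Against any other coalition, the remaining agents reach any given
    $w$ by all naming one set that contains $w$ and steering the sum to
    $w$.
  \item[(b)] No coalition $D\neq\agents$ can enforce a set of fewer
    than $m$ states. Indeed, fix all choices except the residue of one
    agent outside $D$. Varying that residue produces at least $m$
    different successors.
  \end{description}
  The argument for (a) also shows that $q_0$ has branching $s$.

  After removing at most two agents, at least $k-1$ agents of weight
  $1$ remain, and all weights are at most $k$. So the remaining agents
  have subsets of every integer weight from $0$ up to their total,
  which exceeds $\Omega/2$ for large $N$. Given $a\in T_i$ and
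  $b\in T_{i'}$ with $i<i'$, take $C\subseteq\agents\setminus\{a,b\}$
  of weight $\lfloor\Omega/2\rfloor-i$. Then $C\cup\{b\}$ is winning
  and $C\cup\{a\}$ is not. By (a), and by symmetry within groups, the
  types are exactly $T_1,\dots,T_k$. Using weight
  $\lfloor\Omega/2\rfloor$ instead, we see that each agent turns some
  non-winning coalition into a winning one.

  \smallskip\noindent\emph{We may assume that there are few roles.}
  Let $q$ be equivalent to $q_0$, with $h$ non-empty roles, where role
  $r$ has $n_r$ agents and $b_r$ actions. By Theorem \ref{thm:main},
  each role lies in one group. An agent with only one action adds no
  power to any coalition, so $b_r\geq2$ for every non-empty role. Hence
  $|P(q)|\geq2^h$. Put $H=kB\log_2(N+1)$. If $h\geq H$, then
  $|P(q)|\geq(N+1)^{kB}\geq\gamma(N)^k$, as required. So assume $h<H$,
  and call role $r$ \emph{large} if $n_r>4kBH$.

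  \smallskip\noindent\emph{A large role has at least $B$ actions.}
  Suppose that $r$ is large and $b_r<B$. Form a coalition $C$ from
  $u=\lfloor n_r/2\rfloor+kh$ agents of role $r$ and
  $\lfloor n_{r'}/2\rfloor$ agents of every other role $r'$. Note that
  $n_r/2\leq u\leq n_r$. Rounding loses weight at most $k/2$ per role,
  so $C$ has weight at least $\Omega/2-kh/2+kh$ and is winning. By (a),
  for each of the $B$ many $m$-sets $X$ there is a $C$-profile $F_X$ at
  $q$ all of whose successors satisfy $\phi_X$.

  In role $r$, each $F_X$ gives some action at least $u/B$ votes. As
  $b_r<B$, two profiles $F_X$ and $F_Y$ with $X\neq Y$ do so for the
  same action. Let $G$ be their coordinatewise maximum. In a role
  $r'\neq r$ it has at most $2\lfloor n_{r'}/2\rfloor\leq n_{r'}$
  votes. In role $r$ it has at most
  \[
    2u-\frac uB\;\leq\;n_r+2kh-\frac{n_r}{2B}\;<\;n_r
  \]
  votes. So $G$ is a $D$-profile for some $D\neq\agents$. It extends
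  both $F_X$ and $F_Y$, so $\catld{D}\nxt(\phi_X\wedge\phi_Y)$ holds at
  $q$, and hence at $q_0$. Since $|X\cap Y|<m$, this contradicts (b).

  If $h=k$, then $h<H$ and the roles are the groups, which are large
  for large $N$. This proves the assertion about actions.

  \smallskip\noindent\emph{Counting.} It remains to show that the roles
  inside each group contribute a factor of at least $\gamma(N)$ to
  (\ref{eq:size}). Let $z$ be the number of agents of the group whose
  role is not large. Then $z\leq4kBH^2=O(\log^2N)$. A distribution of
  $x+y$ votes over $B$ actions is a sum of distributions of $x$ and of
  $y$ votes, so $\gamma(x+y)\leq\gamma(x)\gamma(y)$. The large roles of
  the group therefore contribute at least $\gamma(N-z)$. If $z=0$ we
  are done. Otherwise the other roles contribute at least $2$, while
  for large $N$
  \[
    \frac{\gamma(N)}{\gamma(N-z)}
    =\prod_{x=N-z+1}^{N}\Bigl(1+\frac{B-1}{x}\Bigr)
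    \leq\exp\Bigl(\frac{zB}{N-z}\Bigr)\leq2 .
  \]
  This proves the lower bound. For $s\geq16$ we have $\beta_s=B$, so it
  coincides with the product in (\ref{eq:upper}). \qed
\end{proof}

This optimality is in the worst case over states with given types and
branching. When the branching is very large, insisting on the fewest
roles can increase the size of a model by more than any polynomial.

\begin{proposition}\label{prop:blowup}
  For every odd $n\geq3$ there is a \acro{cgs} with $n$ agents and size
  at most $2n^{2n}$, and a state $q_0$ with a single type, such that
  every equivalent \acro{rcgs} state with one non-empty role has at
  least $n^{n(n-1)/2}$ complete profiles.
\end{proposition}

\begin{proof}
  Let $c=(n+1)/2$. For each word $x\in[n]^c$ there is an absorbing
  state with one transition, labelled only by its own letter $p_x$. At
  $q_0$ each agent points to an agent and names a symbol in $[n]$,
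  which gives $n^{2n}$ transitions. A \emph{ring} is a set of $c$
  agents, each pointing to the next member of the set in cyclic order.
  Two rings intersect, and following the pointers from a common member
  shows that they are equal. If there is a ring, the successor is the
  word spelled by its members in increasing order. Otherwise it is some
  fixed word. Any $c$ agents can enforce any word. So a smaller
  coalition can exclude none, and there is a single type.

  An equivalent state with one non-empty role has, for each $x$, a
  profile $F_x$ with $c$ votes that enforces $p_x$. If $F_x$ and $F_y$
  with $x\neq y$ used a common action, their maximum would have at most
  $2c-1=n$ votes. Some successor would then satisfy $p_x\wedge p_y$,
  although $\catld{\emptyset}\nxt\neg(p_x\wedge p_y)$ holds at $q_0$.
  So the role has $b\geq n^c$ actions, and there are
  $\binom{n+b-1}{n}\geq(b/n)^n\geq n^{n(n-1)/2}$ complete profiles. \qed
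\end{proof}

\subsection{Finding the roles}

Types were defined by quantifying over all coalitions and all formulas.
They can nevertheless be found efficiently, even when the input is an
\acro{rcgs} with far fewer transitions than coalitions.

\begin{proposition}\label{prop:compute}
  Let $S$ be a \acro{cgs} or \acro{rcgs} whose roles and transitions
  are listed explicitly. The types at all states, and hence the least
  number of roles of an equivalent \acro{rcgs}, can be computed in
  polynomial time. The structure $g(S)$ can be computed in time
  polynomial in the input and the output. This is polynomial in the
  input alone when the number of types and the branching are bounded.
\end{proposition}

\begin{proof}
  At each state, discard the empty roles and merge all roles with only
  one action. This changes no coalition's power. Every other role
  contributes at least $n_r+1$ to (\ref{eq:size}). So there are at most
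  $(n+1)|P(q)|$ \emph{count vectors} $(|A\cap\roles(q,r)|)_r$ at $q$.
  Each has at most $|P(q)|$ profiles, and all sets $\suc(q,F)$ can be
  listed in polynomial time.

  For a partition $\parti$ of $Q$, let $E^\parti_q(A)$ be the family of
  unions of blocks that $A$ can enforce at $q$. It is determined by its
  minimal members, which we can read off from the lists. Say that two
  agents have the same \emph{$\parti$-type} at $q$ if transposing them
  preserves the function $E^\parti_q$. This can be tested by one pass
  over the count vectors. As in Lemma \ref{lemma:types}, the
  $\parti$-types partition $\agents$, and $E^\parti_q(A)$ depends only
  on how many agents of each $\parti$-type $A$ contains. Each
  $\parti$-type is a union of roles.

  To test whether $E^\parti_q=E^\parti_{q'}$, first compare the
  $\parti$-types at $q$ and $q'$. If they differ, so do the functions.
  If they agree, both functions depend only on the count vector at $q$,
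  and it suffices to try one coalition for each such vector. The test
  thus takes polynomial time.

  Start with the partition of $Q$ by labels, and repeatedly split the
  blocks according to $E^\parti_q$. The process stops within $|Q|$
  rounds. By induction all blocks are closed: two states separated in a
  round disagree on $\catld{A}\nxt\phi$ for some $A$ and some $\phi$
  defining a union of current blocks. At the end, $\pre_A$ maps unions
  of blocks to unions of blocks, so by (\ref{eq:fixed}) every formula
  defines a union of blocks. The final blocks are therefore the
  equivalence classes, and the final $\parti$-types are the types.

  At a state of branching $s$, the output $g(S)$ has at least
  $B_s\geq2^s/(s+1)$ profiles. The ballot can be found in time
  polynomial in $2^s$, by exhaustive search for each successive triple
  and by bipartite matching. Each value $o(G)$ then needs at most
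  $2^s+s$ tests of the form $X\in E_q(A)$. The last assertion follows
  from (\ref{eq:upper}). \qed
\end{proof}

\subsection{Model checking the reduced structure}

To decide whether a coalition can enforce a set at $q$, the procedure
of \cite{DKPP} runs through its profiles and their extensions, for
which the bound given there is $|P(q)|^2$. In $g(S)$, the number of
transitions that must be inspected does not depend on the number of
agents.

\begin{proposition}\label{prop:mc}
  Given $g(S)$ together with the ballot and the list of representative
  successors of each state, a formula of length $l$ can be model
  checked with $O(l\sum_qs_q^2)$ evaluations of the transition
  function.
\end{proposition}

\begin{proof}
  To test whether $q\in\pre_A(Z)$, let $X\subseteq W_q$ consist of the
  classes whose representative is in $Z$. If $X=\emptyset$ the answer
  is no. If $X\neq\emptyset$ and $A=\agents$ it is yes. Otherwise let
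  $F$ be the profile in which all of $A$ votes for one action whose
  chain contains $X$. By Lemmas \ref{lemma:K}(3) and \ref{lemma:force},
  the answer is yes iff $K(F)\subseteq X$. By (\ref{eq:probe}), this
  holds iff $o(F^w)\neq w$ for all $w\notin X$, which takes at most
  $s_q$ evaluations. While a fixed point in (\ref{eq:fixed}) is
  computed, $Z$ changes monotonically, so $X$ takes at most $s_q+1$
  values. We repeat the test only when $X$ changes. \qed
\end{proof}

\section{Conclusions, related and future work}
\label{sec:concl}

We have determined which agents of a finite structure can share a role
without affecting \acro{atl}, and shown that the coarsest such
assignment can be found in polynomial time from an explicit model. Once
roles are allowed to follow powers, the number of actions needed is
bounded in terms of the branching alone.

The framework and the equivalence between $S$ and $f(S)$ are due to
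Dyrkolbotn, Ka\'zmierczak, Parmann and Pedersen \cite{DKPP,PDKP}. The
idea that logical homogeneity corresponds to an anonymous semantics is
due to Pedersen and Dyrkolbotn \cite{PD}, and we regard the qualitative
one-role case of Theorem \ref{thm:main} as theirs. Our contributions
are the extension to arbitrary state-dependent roles, the bound
$\beta_s$, the lower bounds and the algorithms. Later work on norms
\cite{PDK}, on homogeneous dynamic systems \cite{DG} and on symmetry
reduction for concurrent stochastic games \cite{EP} assumes a symmetry
of the transitions, which Theorem \ref{thm:main} does not require.

Our construction follows the pattern of the representation theorems for
effectivity functions of Moulin \cite{Moulin}, Peleg \cite{Peleg} and
Pauly \cite{Pauly}. From this tradition we take the intersection of the
claims of disjoint groups and the use of a modular sum to settle the
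remaining choice. Boros, Elbassioni, Gurvich and Makino \cite{BEGM}
obtain strategy sets that are linear in the size of the effectivity
function. Our bound depends only on the number of outcomes, and our
game form is anonymous within each type. Matching adjacent levels is a
classical proof of Sperner's theorem \cite{Sperner}; we add the
prescribed least sets that make (B2) free. Interchangeability is the
analogue of equal desirability in simple games \cite{TZ}. The
refinement in Proposition \ref{prop:compute} is the usual computation
of alternating bisimilarity \cite{AHKV}, with types used to avoid
enumerating coalitions.

Three questions remain open. For $2\leq s<16$, our upper and lower
bounds on the number of actions differ by $s$. Theorem \ref{thm:lower}
treats large types of equal size, and the exact worst case for other
sizes is not settled here. Finally, by Proposition \ref{prop:blowup} a
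smallest equivalent \acro{rcgs} need not have the fewest roles, and we
do not know the complexity of finding one for a given model.

\end{document}
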